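# Online TRP on a Half-Line: Every Rank Within Factor 3, and the Sum Below 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online traveling repairperson problem (TRP) on a half-line. The best known deterministic algorithm, due to Guragain and Sharma, serves each request within $2+\sqrt3\approx3.732$ times its earliest possible completion time. We ask what can be guaranteed for each *rank* instead: how close to optimal can the $k$-th completion time be, for all $k$ at once? The answer is exactly 3. We give a deterministic algorithm with this ratio, which is therefore 3-competitive for all monotone symmetric norms simultaneously. No trajectory guarantees a smaller factor, even with the whole input known in advance.

For the sum of completion times, we give a deterministic algorithm with ratio $44/15<2.934$, and one with ratio $2.887$ under perfect location predictions. Thus the lower bound of 3 claimed for the half-line does not hold for the sum. We also determine the optimal per-request ratios: $2+\sqrt3$ deterministically and approximately $2.329$ with randomization. The latter improves the best randomized bound for TRP on a half-line, which was $2.821$.

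## 1 Introduction

In online TRP, requests arrive over time at points of a metric space. A unit-speed server must visit them so as to minimize the sum of their completion times. We consider the half-line, which models a road or a warehouse aisle with the depot at one end. In the **original model**, a request is unknown until it arrives. In the **prediction model** of Guragain and Sharma [11], the locations are predicted beforehand but the arrival times are not.

The half-line analysis in [11] bounds every request separately. This gives more than a bound on the sum. One route is simultaneously good for the median completion time, for every other percentile, and for the makespan. These objectives, however, do not depend on which request is served $k$-th. This suggests the following question.

> What is the smallest $c$ such that an online server can, for every $k$, finish $k$ requests within $c$ times the least time in which any server could finish $k$ requests? Do predictions reduce $c$?

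We call this guarantee *rank-wise*. It lies between the *request-wise* guarantee of [11] and a guarantee for the sum. We show that the three have different optimal ratios.

**Our Results.** Let $q_*\approx4.5052$ be the root greater than 1 of $q-3=\ln q$, and let $\rho=1+2/\ln q_*\approx2.3287$. We prove the following on a half-line.

- No deterministic algorithm has rank-wise ratio below 3 or request-wise ratio below $2+\sqrt3$. No randomized algorithm has request-wise ratio below $\rho$. These bounds hold offline, so predictions cannot improve them. (**Section 3**)
- A deterministic polynomial-time algorithm is rank-wise 3-competitive in the original model. (**Section 4**)
- A deterministic algorithm is $44/15$-competitive for the sum in the original model. (**Section 5**)
- A randomized algorithm is request-wise $\rho$-competitive in the original model. (**Section 6**)
- With perfect predictions, a deterministic algorithm is $2.887$-competitive for the sum. The bound grows linearly with a known prediction error, up to $44/15$. (**Section 7**)

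| Guarantee | Previous upper bound | This paper |
|---|---|---|
| Request-wise, deterministic | $3.732$ [11] | **matching lower bound** |
| Request-wise, randomized | $3.732$ [11] | $\mathbf{2.329}$, **optimal** |
| Rank-wise or all norms, deterministic | $3.732$ [11] | $\mathbf{3}$, **optimal** |
| Sum, deterministic | $3.732$ [11] | $\mathbf{2.934}$ |
| Sum, deterministic, perfect predictions | $3.732$ [11] | $\mathbf{2.887}$ |
| Sum, randomized | $2.821$ [4] | $\mathbf{2.329}$ |

*Table 1: Competitive ratios on a half-line.*

Theorem 1 and Corollary 1 of [11] use a half-line instance to claim that no deterministic algorithm is 3-competitive for online TRP. The proof assumes that a 3-competitive algorithm must have ratio at most 3 on every request, so it addresses only the request-wise ratio. Our Theorem 2 strengthens the claim for that ratio. Our Theorem 4 shows that the claim is false for the sum on a half-line.

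**Related Work.** Feuerstein and Stougie [8] gave a 9-competitive algorithm and a lower bound of $1+\sqrt2$ on the full line. In general metrics, Krumke *et al.* [13] obtained $3+2\sqrt2$. Bienkowski, Kraska, and Liu [4] obtained 4 deterministically and $2.821$ with randomization. Maharjan and Sharma [14] recently obtained $3.877$. The half-line bound $2+\sqrt3$ is also the best known deterministic bound for two servers on a line [6, 15]. For the makespan on a half-line, Baligács, Disser, and Thelen [2] give ratio $1.75$. Like them, we slow the server in Section 5 to keep its position below a fixed fraction of the current time.

Rank-by-rank comparison is a classical tool for minimum latency [5]. Offline and without arrival times, Golovin *et al.* [10] studied tours that are good for all norms. Farhadi, Toriello, and Tetali [7] gave an 8-approximation for that problem and a lower bound of $1.78$ on the full line. Online quota TSP [1] concerns a single rank that is known beforehand. We know of no earlier tight bound for all ranks together.

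## 2 Model, Definitions, and Notations

**Model.** Time is continuous, which includes the case of integer arrival times. A *trajectory* is a 1-Lipschitz map from $[0,\infty)$ to $[0,\infty)$ that starts at the origin $0$. The input is a finite collection of requests $r_i=(l_i,t_i)$, $1\le i\le n$, with location $l_i\ge0$ and arrival time $t_i\ge0$. The completion time $C_i$ is the first time at or after $t_i$ at which the server is at $l_i$. Our algorithms also work on a bounded segment, by projecting the trajectory onto it.

The earliest possible completion time of $r_i$ is
$$e_i=\max\{l_i,t_i\}.$$
Every trajectory serves requests with $e_i=0$ at time 0, so we discard them. An online algorithm knows $r_i$ by time $e_i$.

**Competitive Ratios.** Let $C_{(k)}$ be the $k$-th smallest completion time. Let $OPT_k$ and $OPT$ be the minima of $C_{(k)}$ and $\sum_iC_i$ over all trajectories. Note that $OPT\ge\sum_ie_i$. An algorithm is $c$-competitive in one of the following senses if the corresponding condition holds on every input.

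- *Request-wise:* $C_i\le c\,e_i$ for all $i$.
- *Rank-wise:* $C_{(k)}\le c\,OPT_k$ for all $k$.
- *For all norms:* for every monotone symmetric norm, $\|(C_1,\dots,C_n)\|$ is at most $c$ times its minimum over all trajectories.
- *For the sum:* $\sum_iC_i\le c\,OPT$.

For deterministic algorithms, each condition implies the next. The first implication holds because at least $k$ requests have $e_i\le OPT_k$. The second follows by comparing sorted vectors coordinatewise.

For randomized algorithms, the input is fixed in advance and we bound $\mathbb E[C_i]$ or $\mathbb E[\sum_iC_i]$.

**Prediction Model.** At time 0 the algorithm receives locations $p_1,\dots,p_n$ and a number $\Delta$ such that $|l_i-p_i|\le\Delta$ for all $i$. Predictions are *perfect* if $\Delta=0$. Only Section 7 uses them.

## 3 Lower Bounds

In this section the server knows the entire input. An *excursion* is a maximal open time interval during which it is away from the origin.

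**Observation 1.** *Suppose the server is at the origin at time $T$, and $h$ is the farthest point it has visited. Then $T\ge2h$, and no point $l>h$ is reached before time $T+l$.*

### 3.1 All Ranks and All Norms

**Theorem 1.** *For every $c<3$, there is an input on which no trajectory is within factor $c$ of optimal for all monotone symmetric norms. Hence no deterministic algorithm is rank-wise $c$-competitive.*

*Proof.* Choose a positive integer $m$ such that $3j-2>c(j+\sqrt j+1)$ for all $j>m$. Let $N=729m^2$ and $n_j=(8N+1)^{N-j}$. For $1\le j\le N$, group $j$ consists of $n_j$ copies of the request $(j,0)$ and $n_j$ copies of $(0,\sqrt j)$. The groups after group $j$ contain fewer than $n_j/(4N)$ requests in total.

Consider the norm that sums the $n_j$ largest completion times. A server can wait until time $\sqrt j$, go to $N$, and return. It finishes groups $1,\dots,j$ by time $j+\sqrt j$ and all groups by time $4N$. The optimum for this norm is therefore at most $n_j(j+\sqrt j+1)$.

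Suppose one trajectory is within factor $c$ for all these norms, and let $D_j$ be the time at which it finishes group $j$. At least $n_j$ requests complete at that time, so
$$D_j\le c(j+\sqrt j+1)\le9j.\tag{1}$$

By (1), point $m$ is visited by time $9m$. The origin requests of group $81m^2$ arrive at time $9m$ and are served at some time $T\in[9m,N]$. The farthest point $h$ visited by then satisfies $m\le h\le N/2$. For $j=\lfloor h\rfloor+1$, Observation 1 gives $D_j\ge2h+j\ge3j-2$. Since $m<j\le N$, this contradicts (1). ∎

### 3.2 All Requests

Let $\kappa=\rho-1\approx1.3287$ and $\lambda=\kappa/(q_*-1)\approx0.3791$. The randomized bound uses the following inequality.

**Lemma 1.** *For all $R\ge q>1$,*
$$\lambda(q-1-\ln q)+2(1-\lambda)\frac{R-1}{q-1}\ge\kappa\ln R .$$

*Proof.* Let $\varphi(q)=\lambda(q-1-\ln q)+2(1-\lambda)-\kappa\ln q$. This function is convex and $\varphi(q_*)=\varphi'(q_*)=0$, so $\varphi\ge0$. With $z=R/q\ge1$, the difference between the two sides is
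$$\varphi(q)+2(1-\lambda)\frac q{q-1}(z-1)-\kappa\ln z.$$
If $q\le10$, the coefficient of $z-1$ exceeds $1.37>\kappa$, and $\ln z\le z-1$ suffices. If $q>10$, then $\varphi(q)\ge\varphi(10)>0.7$. Since $\ln z\le(z-1)/2+0.2$, the other two terms sum to at least $-0.2\kappa>-0.3$. ∎

**Theorem 2.** *A request-wise $c$-competitive algorithm has $c\ge2+\sqrt3$ if it is deterministic, and $c\ge\rho$ if it is randomized.*

*Proof.* Use the requests $(j,0)$ and $(0,j)$ for $j=1,\dots,N$, where $N$ is a large multiple of 4.

**Case 1: deterministic algorithms.** Suppose $1\le c<2+\sqrt3$. The request $(0,N/4)$ is served at some time $T\in[N/4,N]$. Let $h$ be the farthest point visited by then. Observation 1, applied to the request at $\lfloor h\rfloor+1$, gives $T\le(c-1)h+c$. In particular, $h>0$.

Let $(T',T'')$, with $T''\le T$, be an excursion that reaches $h$. The request $(0,\lfloor T'\rfloor+1)$ is not served before $T''$, so $T''\le c(T'+1)$. Hence $2h\le T''-T'\le(1-1/c)T+1$. The two bounds give
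$$T\le\frac{(c-1)^2}{2c}\,T+6 .$$
Since $(c-1)^2<2c$, this fails for large $N$.

**Case 2: randomized algorithms.** Delay the trajectory by one time unit. For $t\in[1,N]$, let $Z(t)$ be its first visit to the origin at or after time $t$, and let $f(t)$ be its first visit to point $t$. The two requests with $j=\lceil t\rceil$ show that both have expectation at most $c(t+1)+1$.

Let $\mu$ be the probability measure with density $t^{-2}$ on $[1,N)$ and an atom of mass $1/N$ at $N$. Define
$$J=\lambda\int(Z(t)-t)\,d\mu+(1-\lambda)\int(f(t)-t)\,d\mu .$$
Then $\mathbb E[J]\le(c-1)(1+\ln N)+c+1$. We show that every trajectory serving the input has $J\ge\kappa\ln N-2$. Letting $N\to\infty$ then gives $c\ge\rho$.

Let $1\le T_1<\dots<T_m$ be the starting times of the excursions that make a first visit to some point of $[1,N]$. For $k<m$, let $h_k\in[1,N)$ be the farthest point of excursion $k$, and put $R_k=T_{k+1}/T_k$. Set $h_m=N$, and let $q_k=1+2h_k/T_k$ for all $k\le m$. The server is away from the origin throughout $(T_k,q_kT_k)$, so $R_k\ge q_k$.

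We have $f(t)-t\ge T_1$ for all $t$, and $f(t)-t\ge T_{k+1}$ for $t>h_k$. Since $\mu((h_k,N])=1/h_k$ for $k<m$,
$$\int(f(t)-t)\,d\mu\ge T_1+\sum_{k<m}\frac{T_{k+1}-T_k}{h_k}=T_1+\sum_{k<m}\frac{2(R_k-1)}{q_k-1}.$$

Let $j$ be the first index with $q_jT_j>N$. It exists because $h_m=N$. For $k<j$, excursion $k$ contributes at least
$$\int_{T_k}^{q_kT_k}\frac{q_kT_k-t}{t^2}\,dt=q_k-1-\ln q_k$$
to $\int(Z(t)-t)\,d\mu$. We now collect three disjoint contributions to $J$.

- By Lemma 1, the terms with $k<j$ contribute at least $\kappa\ln(T_j/T_1)$.
- The term $(1-\lambda)T_1$ is at least $\kappa\ln T_1$, since $\ln T_1\le0.37\,T_1$.
- If $T_j<N$, put $q=N/T_j$. The interval $(T_j,N)$ contributes at least $\lambda(q-1-\ln q)$ through $Z$. By Lemma 1 with $R=q$, this is at least $\kappa\ln(N/T_j)-2$. If $T_j\ge N$, that lower bound is negative and holds trivially.

Adding them gives $J\ge\kappa\ln N-2$. ∎

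## 4 Rank-Wise 3-Competitive Deterministic Algorithm

**High-Level Overview.** For each $k$ we compute, online, a lower bound $\tau_k$ on $OPT_k$ and a set of $k$ requests witnessing it. The server makes round trips from the origin, as in [11]. It prolongs a trip whenever going a little farther would finish a witness set. Finishing the witness set of one rank also takes care of all smaller ranks, even if their own witnesses lie behind the server.

Put $u_i=e_i+l_i$ and $v_i=e_i-l_i\ge0$. For a nonempty set $S$ of requests, define
$$u(S)=\max_{r_i\in S}u_i,\qquad v(S)=\max_{r_i\in S}v_i,\qquad\tau(S)=\frac{u(S)+v(S)}2 .$$
Let $\tau_k$ be the minimum of $\tau(S)$ over sets of size $k$, and let $S_k$ attain it. Then $\min_ie_i=\tau_1\le\dots\le\tau_n$.

**Lemma 2.** *We have $\tau_k\le OPT_k$ and $v(S_k)\le\tau_k$. Every location in $S_k$ is at most $u(S_k)/2\le\tau_k$. At time $t$, the values $\tau_k\le t$ and corresponding sets $S_k$ can be computed in polynomial time.*

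*Proof.* If a server at position $x$ at time $t$ has served $r_i$, then $t\ge e_i+|x-l_i|$. Thus $u_i\le t+x$ and $v_i\le t-x$. Every set served by time $t$ therefore has $\tau(S)\le t$, which proves $\tau_k\le OPT_k$. The other inequalities follow from $0\le v_i\le u_i$ and $2l_i\le u_i$.

Every $r_i\in S$ has $e_i\le\tau(S)$, so all sets with $\tau(S)\le t$ have arrived by time $t$. To find minimizers, try every pair $(u_i,v_j)$ as upper bounds on $u$ and $v$, and count the requests that obey both. ∎

We fix $S_k$ at time $\tau_k$. A full-speed round trip that starts at time $T$ and turns at $H$ passes each $l\le H$ at times $T+l$ and $T+2H-l$. This gives the following.

**Observation 2.** *Let $l_i\le H$. If $v_i\le T$, then $C_i\le T+l_i$. If $u_i\le T+2H$, then $C_i\le T+2H$.*

During a trip that starts at time $T$, call rank $k$ *outward* if $v(S_k)\le T$.

> **Algorithm 1: All ranks on a half-line**
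>
> Wait at the origin until time $T=\tau_1$. Then repeat:
>
> 1. Move away from the origin at full speed.
> 2. Turn at the first position $H\ge T$ such that no outward rank $k$ has $H<\tau_k\le H+T/2$.
> 3. Return at full speed and set $T\leftarrow T+2H$.

The server reaches $H$ at time $T+H$, so Lemma 2 allows it to evaluate the test online. The positions at which it may not turn form a finite union of intervals $[\tau_k-T/2,\tau_k)$. Hence a first permitted position exists.

**Theorem 3.** *Algorithm 1 satisfies $C_{(k)}\le3\tau_k$ for every $k$. It is therefore 3-competitive rank-wise and for all norms, which is optimal.*

*Proof.* A trip with parameters $T,H$ is followed by one starting at $T+2H$. The intervals $(T/2,\,H+T/2]$ of successive trips thus cover $(\tau_1/2,\infty)$. Fix $k$, and take the trip whose interval contains $\tau_k$.

**Case 1: $\tau_k\le T$.** By Lemma 2, rank $k$ is outward and all locations in $S_k$ are at most $\tau_k\le H$. Observation 2 gives $C_{(k)}\le T+\tau_k<3\tau_k$.

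**Case 2: $T<\tau_k<H$.** The server did not turn at position $\tau_k$. So some outward rank $j$ has $\tau_k<\tau_j\le\tau_k+T/2$, and in particular $j>k$. This rank forbids turning anywhere in $[\tau_k,\tau_j)$, so $H\ge\tau_j$. Applying Observation 2 to $S_j$ gives
$$C_{(k)}\le C_{(j)}\le T+\tau_j\le\tau_k+3T/2<3\tau_k.$$

**Case 3: $H\le\tau_k\le H+T/2$.** If $k$ is outward, the turning rule forces $\tau_k=H$. Otherwise $u(S_k)/2=\tau_k-v(S_k)/2<H$. Either way, all locations in $S_k$ are at most $H$. Moreover, $u(S_k)\le2\tau_k\le T+2H$. Observation 2 gives $C_{(k)}\le T+2H\le3H\le3\tau_k$.

Optimality follows from Theorem 1. ∎

## 5 $44/15$-Competitive Deterministic Algorithm for the Sum

**High-Level Overview.** We first design round trips with random turning points. Each request has expected completion time at most $\frac{44}{15}e_i$, *even conditioned on the server's motion up to time $e_i$*. We then remove the randomness by the method of conditional expectations: the server turns as soon as turning is no worse than continuing at random. The general link between adaptive adversaries and derandomization is due to Ben-David *et al.* [3]. Here the ratio is preserved because the benchmark $\sum_ie_i$ is additive over requests.

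Let
$$b=\tfrac{29}{15},\qquad a=1/b,\qquad g(x)=\max\{1,x/14\},\qquad U(x)=g(x)+2x .$$
On a trip starting at time $T$, the server reaches position $Tx$ at time $T(x+g(x))$. If it turns there and returns at full speed, it is back at time $T\,U(x)$. Since $g(x)\ge x/14$,
$$U(x)\le b\,(x+g(x)).\tag{2}$$

For a location $y$ and a turning point $z$, both in units of $T$, define
$$L_y(z)=\begin{cases}g(y)&\text{if }z\ge y,\\ \max\{U(z),by\}&\text{if }z<y.\end{cases}$$
In the first case, $y+L_y(z)$ is the time at which this trip reaches $y$. In the second, it is our budget for reaching $y$ on a later trip.

### 5.1 The Distribution of the Turning Point

**Lemma 3.** *There is a random variable $X\ge a$, with a density and unbounded support, such that*

1. $\mathbb E[L_y(X)]=\max\{1,by\}$ *for all $y\ge0$;*
2. $\mathbb E[U(X)\mid X\ge x]\le(b+1)(x+g(x))$ *for all $x\ge0$.*

*Proof.* **Construction.** For $y\ge a$, let $\psi(y)=U^{-1}(by)$. Then $\psi(a)=0$ and $\psi(y)\le(by-1)/2\le y-1/2$. Define a continuous function $G$ by $G=1$ on $[0,a]$ and
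$$2y\,G'(y)=g'(y)G(y)-b\,G(\psi(y))\qquad(y\ge a),\tag{3}$$
with right derivatives at break points. The delay is at least $1/2$, so this linear equation determines $G$ successively on intervals of length $1/2$. (For $b=2$ and $g\equiv1$, it is Dickman's equation in the variable $2y$.) We have
$$2y\,G(y)=\int_{\psi(y)}^yU'(x)G(x)\,dx\qquad(y\ge a),\tag{4}$$
because the two sides agree at $a$ and have the same derivative.

Equation (4) would fail at a first zero of $G$, so $G>0$. Suppose $G'$ is nonnegative somewhere in $[a,\infty)$. By right-continuity there is a first such point $y$. Then $G(\psi(y))\ge G(y)$, and (3) gives $G'(y)<0$, a contradiction. So $G$ is decreasing on $[a,\infty)$.

Now (4) gives $2yG(y)\le(U(y)-by)\,G(\psi(y))$. Substituting in (3),
$$-\frac{G'(y)}{G(y)}\ge\frac b{U(y)-by}-\frac{g'(y)}{2y}\ge\frac{13}{y+7}.$$
For the last step, the middle expression equals $29/(15+y)$ on the constant part of $g$, and $14/y-1/(28y)$ on its linear part. Integrating, and using $U'<3$, we obtain for $z\ge x\ge a$
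$$G(z)\le G(x)\Big(\frac{x+7}{z+7}\Big)^{13},\qquad\int_x^\infty U'G\le\frac{x+7}4\,G(x).\tag{5}$$
In particular $G$ tends to 0. Define $X$ by $\Pr[X\ge x]=G(x)$.

**Part 1.** For $y\le a$, both sides equal 1. For $y>a$,
$$\begin{aligned}\mathbb E[L_y(X)]&=g(y)G(y)+by\,(1-G(y))+\int_{\psi(y)}^yU'(x)\,(G(x)-G(y))\,dx\\&=by-2yG(y)+\int_{\psi(y)}^yU'G,\end{aligned}$$
which equals $by$ by (4).

**Part 2.** For $x\ge a$, (5) bounds the conditional expectation by $U(x)+(x+7)/4$. This suffices, since
$$(b+1)(x+g(x))-U(x)=\frac{29g(x)+14x}{15}\ge\frac{x+7}4.$$
For $x<a$ the conditioning has no effect, and it remains to prove $\mathbb E[U(X)]\le44/15$.

Repeat the construction with $g\equiv1$, obtaining $G_0$ and $X_0$. The proof of (5) still applies, so $X_0$ has a finite fourth moment. Also $G_0=G$ on $[0,14]$. Put $W=2X_0$ and $m_k=\mathbb E[W^k]$. By (5),
$$\mathbb E[U(X)]=1+\int_0^\infty U'G\le1+m_1+\tfrac{21}4\big(\tfrac8{21}\big)^{13}<1.001+m_1.\tag{6}$$

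By (3), $X_0$ has density $b\,G_0((by-1)/2)/(2y)$ for $y>a$. Substituting $w=by-1$ gives
$$m_k=\int_0^\infty\Big(\frac{2(1+w)}b\Big)^{k-1}\Pr[W\ge w]\,dw=\Big(\frac{30}{29}\Big)^{k-1}\frac{\mathbb E[(1+W)^k]-1}k .$$
For $k=2,3,4$, this reads
$$\tfrac{14}{15}m_2=2m_1,\qquad\tfrac{541}{300}m_3=3m_2+3m_1,\qquad\tfrac{17639}{6750}m_4=4m_3+6m_2+4m_1 .$$
Hence $m_2=\frac{15}7m_1$, $m_3=\frac{19800}{3787}m_1\ge5.228\,m_1$, and $m_4\le14.455\,m_1$. Therefore
$$\begin{aligned}0&\le\mathbb E\big[(1-0.9W+0.18W^2)^2\big]\\&=1-1.8m_1+1.17m_2-0.324m_3+0.0324m_4\le1-0.518\,m_1 .\end{aligned}$$
So $m_1<1.931$, and (6) gives $\mathbb E[U(X)]<2.932<44/15$. ∎

### 5.2 The Algorithm

Request $r_i$ is *activated* at time $e_i$ and is *pending* from then until it is served. Suppose the server is moving outward on a trip started at $T$ and is at position $Tx$. A pending request is *behind* if $l_i<Tx$ and *ahead* if $l_i>Tx$. Its *price* for a turning point $z\ge x$ is
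$$\pi_i(z)=\begin{cases}T\,U(z)&\text{if }r_i\text{ is behind},\\ l_i+T\,L_{l_i/T}(z)&\text{if }r_i\text{ is ahead}.\end{cases}$$
Let $P(z)$ be the total price of the pending requests.

> **Algorithm 2: Sum of completion times on a half-line**
>
> Wait at the origin until time $T=\min_ie_i$. Then repeat:
>
> 1. Move outward, reaching position $Tx$ at time $T(x+g(x))$.
> 2. Turn at the first $x\ge a$ with $P(x)\le\mathbb E[P(X)\mid X\ge x]$. Activations and services at the current time are processed before this test.
> 3. Return at full speed and set $T\leftarrow T\,U(x)$.

The algorithm is deterministic, since it uses $X$ only through expectations.

We first check correctness. There are finitely many activations and services, and both sides of the test are continuous between them. So a first successful $x$ exists if any does. On an unending outward leg, eventually no request would be ahead. Then $P$ would be nondecreasing and the test would succeed. Thus every trip ends. Each trip reaches at least $aT$ and more than doubles $T$, so all requests are served.

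**Theorem 4.** *Algorithm 2 satisfies $\sum_iC_i\le\frac{44}{15}\sum_ie_i$. In particular, it is $44/15$-competitive for online TRP on a half-line in the original model.*

*Proof.* Let $\Phi$ be the sum of the completion times of the served requests plus the *values* of the pending requests, defined as follows.

- On an outward leg, at position $Tx$, the value of $r_i$ is $\mathbb E[\pi_i(X)\mid X\ge x]$.
- Consider the return from $Tz$, which ends at time $T'=T\,U(z)$. A request that was behind at the turn has value $T'$. Every other pending request has value $l_i+\max\{T',bl_i\}$.

Initially $\Phi=0$, and finally $\Phi=\sum_iC_i$. We show that the activation of $r_i$ raises $\Phi$ by at most $(b+1)e_i$, and that nothing else raises it.

**Case 1: activation.** If $r_i$ is served immediately, the increase is $e_i$. Otherwise there are three subcases.

*Case 1.1: outward leg, $r_i$ behind.* Here $e_i=T(x+g(x))$, and Lemma 3(2) gives the bound.

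*Case 1.2: outward leg, $r_i$ ahead.* Let $y=l_i/T>x$. On the event $X<x$, we have $L_y(X)\ge\max\{1,by\}$, which is the mean of $L_y(X)$ by Lemma 3(1). Hence $\mathbb E[L_y(X)\mid X\ge x]\le\max\{1,by\}$. Since $T\le e_i$ and $l_i\le e_i$, the value is at most $l_i+\max\{T,bl_i\}\le(b+1)e_i$.

*Case 1.3: return leg.* Here $e_i\ge T(z+g(z))$, so $T'\le be_i$ by (2). The value is again at most $(b+1)e_i$.

**Case 2: motion without activation or service.** On a return leg, all values are constant. On an outward leg, the function $P$ is fixed, and the pending requests have total value
$$M(x)=\frac1{G(x)}\int_x^\infty P(z)\,(-G'(z))\,dz .$$
This is constant for $x<a$. For $x\ge a$, it is locally absolutely continuous, with
$$M'(x)=-\frac{G'(x)}{G(x)}\,\big(M(x)-P(x)\big).$$
Until the server turns, $P(x)>M(x)$, so $M'\le0$.

**Case 3: service.** A request reached on an outward leg has value $l_i+Tg(l_i/T)$, which is its completion time. A request served on a return leg completes by $T'$ and has value at least $T'$.

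**Case 4: turning.** The total pending value changes from $M(x)$ to $P(x)\le M(x)$.

**Case 5: starting the next trip at $T'$.** The requests that were behind have been served, and all pending requests are now ahead. By Lemma 3(1), the new value of $r_i$ is $l_i+T'\max\{1,bl_i/T'\}$, which equals its old value.

Hence $\sum_iC_i\le(b+1)\sum_ie_i\le\frac{44}{15}\,OPT$. ∎

## 6 Request-Wise $2.329$-Competitive Randomized Algorithm

We now use geometric round trips, as in [11], with a shift. Random shifts are standard in online search and TRP [4, 12, 13]. To match Theorem 2, the analysis must count the visits on the return legs.

> **Algorithm 3: Shifted round trips, with parameters $q>1$ and $\theta\in[0,1)$**
>
> For every integer $j$, leave the origin at time $T_j=q^{j+\theta}$, go to $(q-1)T_j/2$, and return, all at full speed.

The trips accumulate at time 0 and define a valid trajectory. If a positive lower bound on $\min_ie_i$ is known, the trips that end before it can be replaced by waiting.

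For $s>0$, let $D(s)$ be the first departure time that is at least $s$, and put $D(0)=0$. Then $D$ is nondecreasing and $D(s)\le qs$. If $\theta$ is uniform, then $\log_q(D(s)/s)$ is uniform on $[0,1)$, so
$$\mathbb E[D(s)]=\frac{q-1}{\ln q}\,s.\tag{7}$$
A trip reaches $l_i$ exactly when it departs at or after time $s_i=2l_i/(q-1)$. Observation 2 gives
$$C_i\le l_i+D(\max\{s_i,v_i\}).\tag{8}$$

**Theorem 5.** *With $q=q_*$ and uniform $\theta$, Algorithm 3 satisfies $\mathbb E[C_i]\le\rho\,e_i$ for every request. It is optimal request-wise, and it is $\rho$-competitive for the sum.*

*Proof.* Fix a request and drop its index.

**Case 1: $v\le s$.** By (7) and (8), $\mathbb E[C]\le l+2l/\ln q=\rho l\le\rho e$.

**Case 2: $v>s$.** Since $u=v+(q-1)s$, we have $qs<u<qv$. If $D(v)<u$, we use $C\le D(v)+l$. This event has probability $\ln(u/v)/\ln q$. Otherwise the preceding trip departs at $D(v)/q>s$. It passes $l$ on its return at time $D(v)-l\ge e$, so $C\le D(v)-l$.

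Write $x=l/e$. The condition $v>s$ means $x<(q-1)/(q+1)$. We obtain
$$\frac{\mathbb E[C]}e\le\frac{(q-1)(1-x)}{\ln q}-x+\frac{2x}{\ln q}\ln\frac{1+x}{1-x}.$$
The right side is convex in $x$, because the power series of its last term has nonnegative coefficients. At $x=0$ it equals $(q_*-1)/\ln q_*=\rho$. At $x=(q-1)/(q+1)$ it equals $\rho x$. So it is at most $\rho$ throughout.

Optimality follows from Theorem 2, and the bound for the sum follows by linearity. ∎

**Corollary 1.** *Online TRP with two servers starting at the origin of the full line has a deterministic $44/15$-competitive algorithm and a randomized $\rho$-competitive algorithm.*

*Proof.* Assign one server to each side and apply Theorem 4 or 5. Both theorems compare with $\sum_i\max\{|l_i|,t_i\}$, which is a lower bound for any number of servers. ∎

The previous bounds for this problem were $2+\sqrt3$ [6, 15] and $2.821$ [4], respectively.

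## 7 $2.887$-Competitive Deterministic Algorithm with Predictions

Predicted locations let us choose the shift deterministically, using the averaging idea of Goemans and Kleinberg [9]. Let $q_0\approx2.8866$ be the root greater than 1 of $(q-1)\ln q=2$. Run Algorithm 3 with $q=q_0$ and a shift $\theta$ that minimizes
$$\sum_iD\Big(\frac{2(p_i+\Delta)}{q_0-1}\Big).\tag{9}$$
Decreasing $\theta$ modulo 1 decreases every positive term until some trip turns exactly at a point $p_i+\Delta$. So at most $n$ shifts need to be tried.

**Theorem 6.** *This algorithm satisfies*
$$\sum_iC_i\le q_0\,OPT+2(q_0-1)\,n\Delta.$$
*In particular, it is $2.887$-competitive with perfect predictions.*

*Proof.* By (7), the average of (9) over $\theta$ is
$$\frac2{\ln q_0}\sum_i(p_i+\Delta)=(q_0-1)\sum_i(p_i+\Delta).$$
Since $l_i\le p_i+\Delta\le l_i+2\Delta$, the chosen shift has $\sum_iD(s_i)\le(q_0-1)\sum_i(l_i+2\Delta)$. By (8), $C_i\le l_i+D(s_i)+q_0v_i$. Summing and using $l_i+v_i=e_i$ proves the bound. ∎

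Define the relative error $\eta=n\Delta/\sum_i\max\{p_i-\Delta,0\}$. We take $\eta=0$ if $\Delta=0$, and $\eta=\infty$ if only the denominator vanishes. This normalization differs from that of [11], which divides $\Delta$ by the length of the line.

**Corollary 2.** *In the prediction model on a half-line, there is a deterministic $\min\{2.887+3.78\eta,\ 44/15\}$-competitive algorithm.*

*Proof.* The denominator of $\eta$ is at most $\sum_il_i\le OPT$, so Theorem 6 gives the first bound. Since $\eta$ is known at time 0, we can run Algorithm 2 instead whenever its bound is smaller. ∎

## 8 Concluding Remarks

On a half-line, the optimal deterministic ratio is $2+\sqrt3$ for all requests, 3 for all ranks or all norms, and strictly less than 3 for the sum. For the first two guarantees, knowing the whole input gives no advantage in the worst case.

We have not determined the optimal ratio for the sum. In the original model, a simple deterministic lower bound is $(1+\sqrt5)/2$. Release the request $(1,1)$, and if it is served at a time $T<(1+\sqrt5)/2$, release many requests at the origin at that moment. The ratio is then at least $1+1/T$ in the limit. Our bounds below 3 use only $OPT\ge\sum_ie_i$, so combining Algorithm 2 with the stronger bound $OPT\ge\sum_k\tau_k$ may narrow the gap. It also remains open whether predictions strictly help for the sum, and what the optimal rank-wise ratio is on the full line.

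## References

[1] G. Ausiello, M. Demange, L. Laura, and V. Paschos. Algorithms for the on-line quota traveling salesman problem. *Information Processing Letters*, 2004.

[2] J. Baligács, Y. Disser, and L. Thelen. Improved bounds for online TSP on the half-line. arXiv:2611.24385, 2026.

[3] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 1994.

[4] M. Bienkowski, A. Kraska, and H.-H. Liu. Traveling repairperson, unrelated machines, and other stories about average completion times. *ICALP*, 2021.

[5] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. *STOC*, 1994.

[6] V. Bonifaci and L. Stougie. Online $k$-server routing problems. *Theory of Computing Systems*, 2009.

[7] M. Farhadi, A. Toriello, and P. Tetali. The traveling firefighter problem. arXiv:2107.10454, 2021.

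[8] E. Feuerstein and L. Stougie. On-line single-server dial-a-ride problems. *Theoretical Computer Science*, 2001.

[9] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 1998.

[10] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. *FSTTCS*, 2008.

[11] S. Guragain and G. Sharma. Learning-augmented online TRP on a line. arXiv:2601.13494, 2026.

[12] M.-Y. Kao, J. Reif, and S. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 1996.

[13] S. Krumke, W. de Paepe, D. Poensgen, and L. Stougie. News from the online traveling repairman. *Theoretical Computer Science*, 2003.

[14] B. Maharjan and G. Sharma. Beyond 4: Improved competitive traveling repairperson. arXiv:2611.21943, 2026.

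[15] B. Maharjan and G. Sharma. Online $k$-TRP and $k$-DARP on a line: Simplified and improved. arXiv:2612.08247, 2026.
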